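# Lower Bounds and a Tight Guarantee for Forecast-Based Stochastic Lot-Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-item stochastic lot-sizing problem with a fixed ordering cost, linear holding and backlogging costs, and arbitrarily correlated demands. Levi, Pál, Roundy and Shmoys gave a policy whose expected cost is at most 3 times the optimum, assuming that there is no lead time and that each period's demand is observed before that period's order. Their policy is *forecast-based*: it uses the conditional distribution of future demands, but no model of how that distribution will be revised. We ask how far policies of this kind can lower the constant.

For deterministic forecast-based policies in their model, the answer is exactly 2. We construct instances that rule out every smaller constant, and we give a new policy that attains 2. Randomized forecast-based policies cannot guarantee less than $1+1/\sqrt2\approx1.707$.

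The factor 2 depends on observing the current demand. Without that assumption, or with a lead time of one period, deterministic forecast-based policies cannot guarantee less than $(3+\sqrt5)/2\approx2.618$, and randomized ones cannot guarantee less than 2. All four lower bounds hold with stationary costs and allow the policy unlimited computation.

## 1 Introduction

This paper concerns the best worst-case guarantee that demand forecasts can provide when every order carries a fixed cost. Levi, Pál, Roundy and Shmoys [5] gave the first constant guarantee for this problem under correlated and non-stationary demands. Their *triple-balancing policy* orders when the backlogging cost since the last order is about to exceed the fixed cost $K$. It then buys as much as it can for an expected holding cost of $K$. With no lead time and with the current demand observed, its expected cost is at most 3 times the optimum. Levi and Shi [6] obtained the same constant with lead times and general demands, using a randomized policy. To our knowledge, no better constant has been published for arbitrarily correlated demands.

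The analysis of triple balancing is tight. Take three periods, demands $(1,0,0)$, and fixed, holding and backlogging costs equal to 1. The policy pays 1 for each type of cost, while the optimum is 1. This example, however, says nothing about other policies.

The policies of [5, 6] need only the current conditional distribution of future demands. An optimal policy also depends on when new information will arrive and what form it will take, which is much harder to specify in practice. We call a policy *forecast-based* if it does without this second kind of knowledge. The class includes balancing policies, myopic policies, and rolling-horizon methods that repeatedly optimize against the latest forecast, even if they optimize exactly.

The closest lower bounds concern policies that have no forecast. Axsäter [1] and van den Heuvel and Wagelmans [10] proved a lower bound of 2 for broad classes of lot-sizing heuristics that ignore future demand. When holding inventory is forbidden, on-line lot-sizing becomes the TCP acknowledgment problem, whose optimal ratios are 2 for deterministic algorithms [3] and $e/(e-1)$ for randomized ones [4]. For adversarial requests with both holding and backlogging costs, Moseley, Niaparast and Ravi [8] gave a 3-competitive single-item algorithm. Shmoys, Suriyanarayana and Umboh [9] improved this to $(3+\sqrt5)/2$, a number that appears below as a lower bound in a different model. All of these results compare an uninformed algorithm with a clairvoyant one. In our setting, the policy and the optimum always have the same information about future demand.

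Our results rest on two ideas.

*Hiding the timing of information.* We fix one demand distribution, which the policy knows in full, and vary only the periods in which signals rule out certain unlikely scenarios. This embeds an on-line game in the stochastic problem. Ma and Tzamos [7] earlier connected the decision to wait for information with ski rental, in a problem with a single stopping decision. The first of our two games is a relative of the adversary arguments in [1, 10].

*Shadow levels.* Triple balancing spends $K$ on holding and another $K$ on backlogging for each order. Our policy instead triggers orders by the backlog of a fictitious, lower supply level. It chooses this level so that the expected fictitious backlogging cost equals the least achievable *sum* of holding and backlogging costs. A competing policy below the shadow level pays the first amount, and one above it pays the second.

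In the model of [5], these ideas show that the best guarantee of a deterministic forecast-based policy is exactly 2. They also give a lower bound of $1+1/\sqrt2$ for randomized forecast-based policies, which rules out the constant $e/(e-1)$. If the current demand is unobserved, or the lead time is one period, the two lower bounds rise to $(3+\sqrt5)/2$ and 2.

These lower bounds concern information, not computation. They do not apply to policies that can simulate future forecast revisions, as is done for optimal stopping in [2].

Section 2 defines the models. Section 3 proves the lower bounds for the model of [5], and Section 4 gives the matching deterministic policy. Section 5 treats unobserved demands and lead times, and Section 6 lists the remaining gaps.

## 2 The Stochastic Lot-Sizing Problem

There are $T$ periods with non-negative demands $D_1,\dots,D_T$. We write $S_t:=D_1+\dots+D_t$. At the start of period $t$ we have an information set $f_t$, which contains the past demands and the external signals received so far. The *forecast* $I_t$ is the conditional joint distribution of $(D_t,\dots,D_T)$ given $f_t$, and it has finite means. Demands and signals are not affected by orders.

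The *level* $Y_t$ of a policy $P$ is the initial inventory $y_0$ plus everything ordered in periods $1,\dots,t$. Thus $y_0=Y_0\le Y_1\le\dots\le Y_T$, and $Y_t$ is chosen knowing $f_t$. Orders arrive immediately and shortages are backlogged. The cost of $P$ is

$$\mathcal C(P):=\sum_{t=1}^T\Big(K_t\,1(Y_t>Y_{t-1})+h_t(Y_t-S_t)^++p_t(S_t-Y_t)^+\Big).$$

As in the lot-sizing analysis of [5], per-unit ordering costs are zero. All cost parameters are non-negative, $h_T>0$, and $K_1\ge\dots\ge K_T$. The last condition covers a constant fixed cost, with or without discounting.

In the *observed-demand model*, which is that of [5], $f_t$ determines $D_t$. In the *unobserved-demand model* this is not required.

### 2.1 Forecast-Based Policies

An instance consists of $T$, $y_0$, the costs, and the joint law of demands and signals. Let $opt$ be the infimum of the expected cost over all non-anticipatory policies for that instance.

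A *forecast-based policy* is a single rule, used on all instances, that computes $Y_t$ from $T$, $y_0$, the costs, and $(f_1,I_1),\dots,(f_t,I_t)$. A *randomized* forecast-based policy may also use an independent random seed. There is no restriction on memory or running time. A policy has *guarantee* $\rho$ in a model if $E[\mathcal C(P)]\le\rho\cdot opt$ on every instance of that model.

## 3 Lower Bounds for Observed Demands

The instances in this section describe a product whose demand follows a known path, except that it may stop for good. Any stock left at that point is held for a long time. Signals rule out possible stopping dates, and the policy does not know when these signals will come.

### 3.1 The Instances

Fix integers $n,a\ge2$ and a number $\epsilon\in(0,1/4)$. Put $x:=1/a$ and $w_t:=1-\epsilon^t$. The horizon is $T=n+N$, the initial inventory is 0, and the stationary costs are
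$$K=1,\qquad h=\epsilon/n,\qquad p=\epsilon^{-n}.$$
There are $n$ scenarios. In scenario $j$ we have $S_t=w_{\min(t,j)}$. Each scenario $j<n$ has probability $\pi_j:=x/(hN\epsilon^j)$, and scenario $n$ has the remaining probability. We take $N$ so large that $\sum_{j<n}\pi_j\le\epsilon$.

A *schedule* is an integer vector $r=(r_1,\dots,r_{n-1})$ with $2\le r_j\le j+1$. If the true scenario is $j<n$, a signal names it at the start of period $r_j$. All other signals are blank. After blank signals through period $t\le n$, every remaining scenario $j$ satisfies $j\ge t$, so $D_t$ is known. By period $n$ the scenario itself is known. Hence each schedule defines an instance of the observed-demand model.

We reduce these instances to the following *covering game*. A player chooses integers $0=k_0\le k_1\le\dots\le k_n=n$ with $k_t\ge t$. When choosing $k_t$, the player knows only those entries of $r$ that are at most $t$. A period with $k_t>k_{t-1}$ is a *raise*. A scenario $j<n$ is *charged* if $k_{r_j-1}>j$. The cost is
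$$g(k,r):=\#\{\text{raises}\}+x\cdot\#\{\text{charged scenarios}\}.$$
Let $g^*(r):=\min_k g(k,r)$, which is at least 1. A strategy has *ratio* $\rho$ if $E[g(k,r)]\le\rho\, g^*(r)$ for every schedule $r$.

**Lemma 3.1** *A forecast-based policy with guarantee $\rho$ in the observed-demand model yields a strategy with ratio $\rho(1+2\epsilon)/(1-2\epsilon)$. The strategy is deterministic if the policy is.*

**Proof :** Fix the seed, and let $y_t$ be the policy's level in scenario $n$. It depends on $r$ only through the entries that are at most $t$. Therefore
$$k_t:=\max\big\{t,\ \max\{0\le k\le n:\ y_t\ge1-2\epsilon^k\}\big\}$$
is a valid strategy.

Suppose that $t$ is a raise and the policy does not order in $t$. Then $y_t<1-2\epsilon^t$, so the backlogging cost in period $t$ exceeds $p\epsilon^t\ge1$. Thus the cost in scenario $n$, which has probability at least $1-\epsilon$, is at least the number of raises.

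Now let $j$ be charged. Since $r_j-1\le j<k_{r_j-1}$, we have $y_{r_j-1}\ge1-2\epsilon^{j+1}$. Scenarios $j$ and $n$ look identical through period $r_j-1$. In scenario $j$ the policy therefore holds at least $(1-2\epsilon)\epsilon^j$ units during the last $N$ periods, which contributes at least $(1-2\epsilon)x$ to its expected cost. Altogether, $E[\mathcal C(P)]\ge(1-2\epsilon)E[g(k,r)]$.

Conversely, fix $r$ and a feasible sequence $k$. Keep the level at $w_{k_t}$ while the signals are blank and $t\le n$. If scenario $j$ is named, raise the level to $w_j$ if it is lower. This policy never backlogs, and its expected ordering cost is at most the number of raises plus $\epsilon$. Its holding cost in the first $n$ periods is at most $hn=\epsilon$. In the last $N$ periods it holds stock only in a charged scenario $j$, and then at most $\epsilon^j$ units. Hence $opt\le g^*(r)+2\epsilon\le(1+2\epsilon)g^*(r)$. ■

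### 3.2 Deterministic Policies

The adversary releases good news just after the player has paid for acting without it. The player then pays almost the sum of the costs of two feasible solutions.

**Lemma 3.2** *If $n=a^2$, every deterministic strategy has ratio at least $(2-x)/(1+2x)$.*

**Proof :** Whenever the strategy raises in period $t$, set $r_j:=t+1$ for all $j<n$ with $k_{t-1}<j\le k_t$. Each such $j$ is at least $t$, so this defines a valid schedule.

Let $R$ be the number of raises. A scenario $j<n$ is uncharged exactly when $j$ is one of the values $k_t$, and there are $R-1$ such scenarios. The strategy therefore pays
$$g=R+x(n-R)=(1-x)R+xn.$$

The sequence that jumps to $n$ in period 1 costs at most $1+xn$. The sequence $k'_t:=\min\{n,k_{t-1}+1\}$, $t\ge1$, is feasible and has at most $R+1$ raises. It has no charged scenario, because $r_j=t+1$ implies $k'_t\le k_{t-1}+1\le j$.

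Thus $g^*-1\le\min\{R,xn\}$, and so $g\ge(2-x)(g^*-1)$. Also $g\ge xn=a$, so $2xg\ge2$. Adding the last two inequalities gives $(1+2x)g\ge(2-x)g^*$. ■

### 3.3 Randomized Policies

Against a randomized strategy the schedule cannot react to the raises. Following Yao's method [11], we draw it at random. The next lemma supplies the distributions used here and in Section 5.

**Lemma 3.3** *Let $a,\ell$ be positive integers, and let $q_{-\ell}\ge\dots\ge q_{-1}>0$. Define $q_i$ for $i\ge0$ by*
$$(a+\ell)\,q_i=q_{i-1}+\dots+q_{i-\ell},$$
*and suppose that $q_0\le q_{-1}$. Then $(q_i)$ is non-increasing and*
$$\sum_{i\ge0}q_i=\frac1a\sum_{j=1}^{\ell}(\ell+1-j)\,q_{-j}.\tag{1}$$
*Moreover, with $V(v):=\sum_{i\ge v-\ell}q_i$, all integers $0\le v_1<\dots<v_R$ satisfy*
$$\sum_{i=1}^{R-1}q_{v_i}\,(a+v_{i+1}-v_i)\ \ge\ V(v_1)-V(v_R).\tag{2}$$

**Proof :** For $i\ge0$ we have $(a+\ell)(q_i-q_{i+1})=q_{i-\ell}-q_i$, so monotonicity follows by induction. It gives $q_i\le\frac{\ell}{a+\ell}q_{i-\ell}$, so the sequence is summable. Summing the recursion over $i\ge0$ yields (1).

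For $0\le v<v'$, monotonicity implies
$$q_v(v'-v)-V(v)+V(v')=\sum_{i=v-\ell}^{v'-\ell-1}(q_v-q_i)\ \ge\sum_{i=v-\ell}^{v-1}(q_v-q_i)=-aq_v.$$
Summing this over consecutive pairs $v_i,v_{i+1}$ gives (2). ■

**Lemma 3.4** *For every $\rho<1+1/\sqrt2$ there are $n$ and $a$ for which no randomized strategy has ratio $\rho$.*

**Proof :** Apply Lemma 3.3 with $\ell=\lfloor\sqrt2\,a\rfloor$ and $q_{-\ell}=\dots=q_{-1}=1$. Then
$$\mu:=\sum_{i\ge0}q_i=\frac{\ell(\ell+1)}{2a},\qquad V(0)=\ell+\mu.$$
Fix positive integers $U$ and $M$, and let $\lambda:=U+a$ and $n:=M\lambda+1$. Divide the indices $1,\dots,n-1$ into $M$ blocks of length $\lambda$. Within a block we number periods, scenarios and values of $k$ from the start of the block, so that index $\lambda+1$ is the first index after it.

For each block, independently draw $X\in\{0,\dots,U\}$ with $\Pr(X>i)=q_i$ for $0\le i<U$. Set
$$r_j:=\min\{j+1,\ X+2\},\qquad j=1,\dots,\lambda.$$

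We first bound $g^*$. In period 1, raise to index $X+1$ of the first block. In period $X+2$ of each block, raise to index $X'+1$ of the next block, where $X'$ is that block's draw. In the last block, raise to $n$ instead. Only scenarios $1,\dots,X$ of each block are charged, so
$$E[g^*]\le1+Mx(a+\mu).\tag{3}$$

Now consider any strategy. Assign to a block the raises in its periods $2,\dots,\lambda+1$ and the charges for its scenarios. Call the total $g_B$. Condition on the seed and on the earlier blocks. Let $\bar k_1,\dots,\bar k_{U+1}$ be the choices of the strategy when $X=U$. For any value of $X$, the strategy makes these same choices through period $X+1$.

Let $\nu$ be the number of raises in periods $2,\dots,X+1$, and write $k:=\bar k_{X+1}$. Every scenario $j\le\min\{k-1,\lambda\}$ is charged, except for those $j\le X$ with $\bar k_j=j$. Each exception forces a raise in period $j+1$, so there are at most $\nu$ exceptions. If $k\le\lambda$, another raise is needed by period $\lambda+1$. If $k>\lambda$, we use $x\lambda=xU+1$. In both cases,
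$$g_B\ \ge\ 1+(1-x)\nu+x\min\{k-1,U\}.$$

Let $v_1<\dots<v_R=U$ be the distinct values of $\min\{\bar k_t-1,U\}$. If $X>v_i$, then the move from $v_i$ to $v_{i+1}$ occurs by period $X+1$, because $\bar k_{X+1}-1\ge X$. Using (2), we obtain
$$E[g_B]\ \ge\ (1-x)x\Big(a+v_1+\sum_{i<R}q_{v_i}(a+v_{i+1}-v_i)\Big)\ \ge\ (1-x)x\big(a+v_1+V(v_1)-V(U)\big).$$
Since every $q_i\le1$, we have $v_1+V(v_1)\ge V(0)=\ell+\mu$. Together with (3), this shows that the ratio of the strategy is at least
$$\frac{M(1-x)x\,\big(a+\ell+\mu-V(U)\big)}{1+Mx(a+\mu)}.$$
Let $M$, then $U$, then $a$ tend to infinity. Since $V(U)\to0$, $\ell/a\to\sqrt2$ and $\mu/a\to1$, the limit is $(2+\sqrt2)/2$. ■

Combining Lemmas 3.1, 3.2 and 3.4, with $\epsilon$ small and $a$ large, gives the first lower bounds.

**Theorem 3.5** *In the observed-demand model, no deterministic forecast-based policy has a guarantee below $2$, and no randomized forecast-based policy has a guarantee below $1+1/\sqrt2$. This holds even for stationary costs and finitely many scenarios.*

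## 4 Shadow-Balancing Policy

We now match the deterministic bound of Theorem 3.5. The *shadow-balancing policy*, denoted by $SB$, maintains its real level $y$ and a *shadow level* $m\le y$. The shadow level is used only to decide when to order. Throughout this section we work in the observed-demand model.

### 4.1 The Algorithm

Let $s$ be a period in which the policy orders, or let $s=0$. All quantities below depend on $s$, which we omit from the notation.

For a shadow level $m$, the *alarm period* $\theta(m)$ is the first $t>s$ such that
$$\sum_{u=s+1}^{t}p_u(S_u-m)^+>K_t.$$
If there is no such period, then $\theta(m):=T+1$. For $t=s+1,\dots,T$, define the shadow backlogging cost, cut off at the fixed cost, by
$$A_t(m):=\min\Big\{p_t(S_t-m)^+,\ \Big(K_t-\sum_{s<u<t}A_u(m)\Big)^+\Big\}.$$
For $y\ge m$, the part of this cost that remains at level $y$ is
$$B_t(m,y):=A_t(m)\,\frac{(S_t-y)^+}{(S_t-m)^+},$$
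with $B_t:=0$ if $S_t\le m$. As a function of $y$, it is convex, non-increasing and $p_t$-Lipschitz. It satisfies $B_t(m,m)=A_t(m)$ and
$$0\le B_t(m,y)\le\min\{A_t(m),\ p_t(S_t-y)^+\}.\tag{4}$$

Let $A(m):=\sum_{t>s}A_t(m)$ and $B(m,y):=\sum_{t>s}B_t(m,y)$. In the spirit of the marginal cost accounting of [5], we count holding cost to the end of the horizon:
$$H(y):=\sum_{t=\max(s,1)}^Th_t(y-S_t)^+.$$
For $s\ge1$, the forecast $I_s$ and the past demands determine the functions
$$J(m,y):=E[H(y)+B(m,y)\mid f_s],\qquad \Gamma(m):=\min_{y\ge m}J(m,y),\qquad \Lambda(m):=E[A(m)\mid f_s].$$

The policy starts with $s=0$ and $m=y=y_0$, and applies two rules.

**Rule 1:** The next order is placed in the first period $\sigma\ge\theta(m)$ with $S_\sigma>y$. If there is none, put $\sigma:=T+1$.

**Rule 2:** When ordering in period $s$, let $m$ be the smallest number $m\ge S_s$ with $\Gamma(m)=\Lambda(m)$. Raise the level to the largest minimizer $y\ge m$ of $J(m,\cdot)$.

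Under Rule 1 the old level is below $S_s$, so Rule 2 prescribes a positive order that clears all backlog.

**Lemma 4.1** *The numbers $m$ and $y$ in Rule 2 exist.*

**Proof :** Each $A_t(m)$ is continuous in $m$ and at most $K_1$. Each $B_t$ is jointly continuous on $\{y\ge m\}$; at $m=S_t$ this follows from (4). By dominated convergence, $J$ and $\Lambda$ are continuous.

We also have $J(m,y)\ge h_T(y-E[S_T\mid f_s])$. Hence the minimizers of $J(m,\cdot)$ form a non-empty compact set, which stays bounded when $m$ does. It follows that $\Gamma$ is continuous. The same inequality gives $\Gamma(m)\to\infty$ as $m\to\infty$, whereas $\Lambda$ is bounded.

Finally, $S_s$ is known in period $s$ and $H(S_s)=0$. Therefore $\Gamma(S_s)\le J(S_s,S_s)=\Lambda(S_s)$, and the intermediate value theorem applies. ■

### 4.2 Analysis

We begin with three properties of the cut-off costs.

**Lemma 4.2** *For every demand path and every $m$, with $\theta=\theta(m)$, the following hold.*

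*(i) If $s<t<\theta$, then $A_t(m)=p_t(S_t-m)^+$, and hence $B_t(m,y)=p_t(S_t-y)^+$ for all $y\ge m$.*

*(ii) If $\theta\le T$, then $A(m)\ge K_\theta$, and $A_t(m)=0$ for all $t>\theta$.*

*(iii) For $s<u\le T$, we have $\sum_{t\ge u}A_t(m)\le K_u$.*

**Proof :** Part (i) follows from the definition of $\theta$ by induction on $t$.

In period $\theta$, both terms of the minimum defining $A_\theta(m)$ are at least $K_\theta-\sum_{s<u<\theta}A_u(m)$. Hence $\sum_{s<u\le\theta}A_u(m)\ge K_\theta$. Since the fixed costs are non-increasing, all later terms vanish. This proves (ii).

For (iii), suppose the sum is positive, and let $t\ge u$ be the last period with $A_t(m)>0$. Then $A(m)\le K_t\le K_u$. ■

Fix any non-anticipatory policy $P$. If it is randomized, we condition on its seed. As in [5], we divide costs according to the orders of our policy.

Let $s$ be 0 or an ordering period of $SB$, with associated $m$, $y$ and $\sigma$. Let $Z_s$ be the holding cost of $SB$ over $[s,\sigma)$ plus its backlogging and ordering costs over $(s,\sigma]$. Periods outside $[1,T]$ are ignored. Let $Z'_s$ be the corresponding cost of $P$ over the same intervals. Put $Z_s=Z'_s=0$ for all other $s$. Then
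$$\mathcal C(SB)=\sum_{s=0}^TZ_s,\qquad \mathcal C(P)=\sum_{s=0}^TZ'_s.$$

**Lemma 4.3** *If $s=0$ or $SB$ orders in period $s$, then $Z_s\le H(y)+B(m,y)+A(m)$ on every path.*

**Proof :** The holding cost is at most $H(y)$. There is no backlog in the periods $\theta\le t<\sigma$, by Rule 1, or in period $\sigma$, by Rule 2. Lemma 4.2(i) therefore bounds the backlogging cost by $B(m,y)$. If $\sigma\le T$, the ordering cost is $K_\sigma\le K_\theta\le A(m)$, by Lemma 4.2(ii). ■

For $v\ge m$, define the random convex function
$$c(v):=\sum_{\max(s,1)\le t<\sigma}h_t(v-S_t)^++B(m,v).$$
Here $\sigma$ is the next ordering period of $SB$ and does not vary with $v$. For $\sigma\le t\le T$ we have $S_t\ge S_\sigma>y$. Consequently, on every path,
$$c(v)=H(v)+B(m,v)\quad\text{on }[m,y]\text{ and on a right neighborhood of }y.\tag{5}$$

**Lemma 4.4** *Suppose that $s=0$ or $SB$ orders in period $s$, and let $z$ be the level of $P$ in period $s$. On every path, $Z'_s\ge A(m)$ if $z\le m$, and $Z'_s\ge c(z)$ if $z\ge m$.*

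**Proof :** Levels never decrease, so $P$ pays holding cost at least $h_t(z-S_t)^+$ in each period $t\ge s$. Put $v:=\max\{z,m\}$. It suffices to show that the backlogging and ordering costs of $P$ over $(s,\sigma]$ are at least $B(m,v)$.

Until its next order, $P$ pays $p_t(S_t-z)^+\ge B_t(m,v)$ in each period, by (4). If it does not order in $(s,\sigma]$, we are done, because $B_t=0$ for $t>\theta$. If it first orders in $u\in(s,\sigma]$, it pays
$$K_u\ \ge\ \sum_{t\ge u}A_t(m)\ \ge\ \sum_{t\ge u}B_t(m,v),$$
by Lemma 4.2(iii) and (4). ■

**Lemma 4.5** *For each $s=0,\dots,T$, we have $E[Z_s]\le2E[Z'_s]$.*

**Proof :** For $s=0$ we have $z=m=y=y_0$. Lemma 4.3 gives $Z_0\le H(y_0)+2A(y_0)$. Lemma 4.4 and (5) give $Z'_0\ge H(y_0)+A(y_0)$.

For $s\ge1$, condition on $f_s$. This determines whether $SB$ orders, and we may assume that it does. It also determines $m$, $y$ and $z$. By Lemma 4.3,
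$$E[Z_s\mid f_s]\le\Gamma(m)+\Lambda(m).\tag{6}$$
We claim that
$$E[Z'_s\mid f_s]\ge\min\{\Gamma(m),\Lambda(m)\}.\tag{7}$$

*Case 1:* $z\le m$. Lemma 4.4 gives $E[Z'_s\mid f_s]\ge\Lambda(m)$.

*Case 2:* $m<z\le y$. Lemma 4.4 and (5) give $E[Z'_s\mid f_s]\ge J(m,z)\ge\Gamma(m)$.

*Case 3:* $z>y$. Let $\xi$ be the right derivative of $H(\cdot)+B(m,\cdot)$ at $y$. By (5), it is also the right derivative of $c$ at $y$. Convexity of $c$ gives
$$Z'_s\ \ge\ c(z)\ \ge\ H(y)+B(m,y)+(z-y)\,\xi.$$
The difference quotients defining $\xi$ are bounded in absolute value by $\sum_t(h_t+p_t)$. Hence $E[\xi\mid f_s]$ is the right derivative of $J(m,\cdot)$ at its minimizer $y$, and is non-negative. Thus $E[Z'_s\mid f_s]\ge\Gamma(m)$.

This proves (7). Rule 2 makes $\Gamma(m)=\Lambda(m)$, so the lemma follows from (6) and (7). ■

Summing Lemma 4.5 over $s$ and comparing with Theorem 3.5, we obtain the main result.

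**Theorem 4.6** *In the observed-demand model of Section 2, the shadow-balancing policy has guarantee 2. This is the smallest guarantee of any deterministic forecast-based policy in that model.*

### 4.3 Integer-Valued Demands and Computation

If $y_0$ and all demands are integers, the policy places integer orders without randomization. Indeed, $J(m,\cdot)$ is then piecewise linear with integer breakpoints, so its largest minimizer is an integer or $m$ itself. Suppose it is a non-integer $m$. Then $\Gamma(m)=\Lambda(m)$ forces $E[H(m)\mid f_s]=0$. The function $E[H(\cdot)\mid f_s]$ is non-negative and linear on $[\lfloor m\rfloor,\lceil m\rceil]$, so it also vanishes at $\lceil m\rceil$. Since $B(m,\cdot)$ is non-increasing, $\lceil m\rceil$ is a larger minimizer, a contradiction.

The lower bounds also hold for integer demands and orders. In Section 3, take $1/\epsilon$ to be an integer and measure quantities in units of $\epsilon^n$.

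If the forecast is a list of $N$ weighted demand paths, then $J(m,\cdot)$ has at most $NT$ breakpoints. Both $\Gamma(m)$ and $\Lambda(m)$ can then be evaluated in $O(NT\log(NT))$ arithmetic operations. The analysis works for any root $m\ge S_s$ of $\Gamma-\Lambda$, so bisection may be used. An exact root is not needed: if $\Gamma(m)$ and $\Lambda(m)$ are within a factor $1+\eta$ at every order, then (6) and (7) give the guarantee $2+\eta$.

## 5 Unobserved Demands and Lead Times

We next show that no deterministic forecast-based policy attains the factor 2 when the current demand is unobserved. The instances describe a spare part that is needed only in an unlikely emergency. The policy does not know for how long it must guard against emergencies before a signal settles the matter.

### 5.1 The Instances

Fix integers $a\ge2$ and $U\ge1$. Put $x:=1/a$, $n_1:=6a$ and $n:=n_1+U$. For $t=1,\dots,n$, define
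$$(b_t,d_t):=\begin{cases}(x,\ 1)&\text{if }t\le n_1,\\(2,\ t-n_1+1)&\text{if }t>n_1.\end{cases}$$
The horizon is $T=n+N$ and $y_0=0$. The stationary costs are $K=1$, $h=x/N$ and $p$, where $N$ and $p$ will be large.

In *emergency* $t$, which has probability $b_t/p$, the only non-zero demand is $d_t$ in period $t$. Let $\delta:=\sum_tb_t/p$. In the *quiet scenario*, which has probability $1-\delta$, there is no demand. There is one instance for each $\tau\in\{1,\dots,n\}$. In it, a signal names the scenario at the start of period $\tau+1$, and all other signals are blank.

A *plan* is a sequence of integers $-1=k_0\le k_1\le\dots\le k_n$ with $k_t\ge t-n_1$ for $t>n_1$. The value $-1$ means that nothing has been ordered yet. As before, a raise is a period with $k_t>k_{t-1}$. Define
$$g(\tau):=\#\{\text{raises in }[1,\tau]\}+x\,k_\tau^++x\cdot\#\{t\in[1,\tau]:k_t=-1\},$$
$$g^*(\tau):=\min\{x\tau,1\}+x(\tau-n_1)^+.$$
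A possibly random plan has *ratio* $\rho$ if $E[g(\tau)]\le\rho\, g^*(\tau)$ for every $\tau$.

**Lemma 5.1** *A forecast-based policy with guarantee $\rho$ in the unobserved-demand model yields a plan with ratio $\rho(1+2x)/(1-x)$. The plan is deterministic if the policy is.*

**Proof :** We first bound $opt$. Emergencies after period $\tau$ are known in time to be served exactly. For $\tau\le a$, we may order only in response to an emergency, clearing any backlog in the next period. This costs at most $x\tau+\delta$. For $\tau>a$, we may order $d_\tau$ units in period 1, which covers every emergency through period $\tau$. This costs at most $1+xd_\tau(1+n/N)+\delta$, and here $1+xd_\tau=g^*(\tau)+x$.

We can therefore fix $N$ and $p$ so large that $\delta\le x$ and $opt\le(1+2x)g^*(\tau)$ for every $\tau$.

Now fix the seed. Let $y_t$ be the policy's level in period $t$ when it has seen no demand and only blank signals. This level is the same for all $\tau\ge t$. Count the ordering and holding costs in the quiet scenario, and the backlogging cost of period $t$ in emergency $t$. The expected cost on instance $\tau$ is then at least $(1-x)F(\tau)$, where
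$$F(\tau):=\#\{t\le\tau:y_t>y_{t-1}\}+xy_\tau+\sum_{t\le\tau}b_t(d_t-y_t)^+.$$

Set $k_t:=-1$ if $t\le n_1$ and $y_t=0$. Otherwise set $k_t:=\max\{\lfloor y_t\rfloor,\ t-n_1\}$. This is a plan, and it remains to check that $g(\tau)\le F(\tau)$.

Each period with $k_t=-1$ contributes $x$ to the last sum in $F$. Call a period *short* if $\lfloor y_t\rfloor<t-n_1$. Each short period contributes more than $2\ge1+x$ to that sum. Every raise that is not an order occurs in a short period, and $k_\tau^+-y_\tau$ is at most the number of short periods in $[1,\tau]$. Hence $g(\tau)\le F(\tau)$. ■

### 5.2 Deterministic Policies

A good plan must delay its first order, since the signal may come early. The delay uses up part of the guarantee. This restricts the size of the first order and, in turn, the size of every later one.

**Lemma 5.2** *Let $2<\rho<(3+\sqrt5)/2$. For every sufficiently large $a$ there is a $U$ for which no deterministic plan has ratio $\rho$.*

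**Proof :** Suppose a plan has ratio $\rho$. It raises by period $n_1$, since otherwise $g(n_1)=6$ while $g^*(n_1)=1$.

Let $t_1<t_2<\cdots$ be its raises, and put $\beta:=x(t_1-1)$ and $z_i:=xk_{t_i}\ge0$. Then $g(t_i)=\beta+i+z_i$. For $i\ge2$, feasibility in period $t_i-1$ gives $x(t_i-n_1)^+\le z_{i-1}+x$. Therefore
$$\beta+1+z_1\le\rho\,(\min\{\beta,1\}+x),$$
$$\beta+i+z_i\le\rho\,(1+x+z_{i-1})\qquad(i\ge2).$$
These inequalities bound each $z_i$ by a constant depending only on $i$. Since $k_n\ge U$, for any fixed $M$ there are at least $M$ raises once $U$ is large enough.

Multiply the $i$-th inequality by $\rho^{-i}$ and sum over $i\le M$. The terms $z_1,\dots,z_{M-1}$ cancel, and we drop the non-negative term in $z_M$. Write $u_M:=\sum_{i=1}^M\rho^{-i}$, and note that $u_M\le1$. We obtain
$$\beta u_M+\sum_{i=1}^Mi\rho^{-i}\ \le\ \min\{\beta,1\}+u_M+2x.$$
For every $\beta\ge0$ we have $\min\{\beta,1\}-\beta u_M\le1-u_M$. Thus
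$$\sum_{i=1}^Mi\rho^{-i}\le1+2x.$$
As $M\to\infty$, the left side tends to $\rho/(\rho-1)^2$. This exceeds 1 because $2<\rho<(3+\sqrt5)/2$. For large $M$ and $a$ we have a contradiction. ■

### 5.3 Randomized Policies

**Lemma 5.3** *Let $\rho<2$. For every sufficiently large $a$ there is a $U$ for which no random plan has ratio $\rho$.*

**Proof :** Apply Lemma 3.3 with $\ell=a$ and $q_{i-a}:=a/(a+i)$ for $0\le i<a$. Its hypothesis holds because $q_0\le1/2\le q_{-1}$. By (1),
$$V(0)=\sum_{i=0}^{a-1}\frac{a+i+1}{a+i}\in[a,\ a+1].$$

Draw $\tau\in\{1,\dots,n\}$ so that $Q_t:=\Pr(\tau\ge t)$ is given by
$$Q_t=\begin{cases}q_{t-1-a}&\text{if }1\le t\le a,\\ q_{-1}&\text{if }a<t\le n_1,\\ q_{t-1-n_1}&\text{if }n_1<t\le n.\end{cases}$$
Then $E[g^*(\tau)]\le xV(0)\le1+x$.

Fix a deterministic plan. If it has no raise by period $n_1$, then $E[g(\tau)]\ge xn_1/2=3$. Otherwise let $t_1\le n_1$ be its first raise. Let $v_1<\dots<v_R=U$ be the distinct values of $\min\{k_t,U\}$ for $t\ge t_1$. The move from $v_j$ to $v_{j+1}$ occurs by period $n_1+v_j+1$, so it is paid for with probability at least $q_{v_j}$. By (2),
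$$a\,E[g(\tau)]\ \ge\ \sum_{t<t_1}Q_t+Q_{t_1}(a+v_1)+V(v_1)-V(U).$$

Put $i:=\min\{t_1,a\}-1$. Then $Q_{t_1}=q_{i-a}$ and $\sum_{t<t_1}Q_t\ge V(0)-V(i)$. Monotonicity of $(q_j)$ gives $V(v_1)\ge V(i)-q_{i-a}(v_1-i)$. Hence
$$a\,E[g(\tau)]\ \ge\ V(0)+q_{i-a}(a+i)-V(U)\ \ge\ 2a-V(U).$$
Averaging over plans shows that every random plan has ratio at least $(2-xV(U))/(1+x)$. This exceeds $\rho$ when $a$ and then $U$ are large. ■

The same instances apply when demand is observed but orders take one period to arrive. Extend the horizon by one period and delay every demand by one period, leaving the signals unchanged. The current demand is now known at the start of each period, and each order is placed with the same information and has the same cost as before. Lemmas 5.1, 5.2 and 5.3 therefore give the following theorem.

**Theorem 5.4** *In the unobserved-demand model, no deterministic forecast-based policy has a guarantee below $(3+\sqrt5)/2$, and no randomized forecast-based policy has a guarantee below $2$. The same holds with observed demand and a lead time of one period. Stationary costs, integer demands and finitely many scenarios suffice.*

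## 6 Conclusions

In the lot-sizing model of Levi, Pál, Roundy and Shmoys, deterministic forecast-based policies can lower the guarantee from 3 to 2, and no further. Observing the current demand is essential: without it, or with one period of lead time, such policies cannot go below $(3+\sqrt5)/2$.

We have matched only the first of our four lower bounds. With observed demand and no lead time, the best randomized forecast-based guarantee lies between $1+1/\sqrt2$ and 2. With lead times, it lies between 2 and the guarantee 3 of Levi and Shi [6]. We do not know whether a deterministic policy attains $(3+\sqrt5)/2$ in that model.

Our instances use very unlikely scenarios and large ratios of backlogging to holding cost. It remains open how the best guarantee improves when these parameters are bounded.
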